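# Weighted Quartet MaxCut Is Inconsistent under the Multispecies Coalescent, and a Change of Ratio Repairs It

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Several leading species tree methods weight the quartet topologies and then build a tree by repeatedly cutting the taxa in two. We analyze this step under the multispecies coalescent, with gene tree frequencies as weights and every cut optimized exactly.

The ratio of good to bad edges, which is the criterion of weighted Quartet MaxCut and TREE-QMC, is statistically inconsistent for every number of taxa $n\ge 11$. Its first cut can remove nearly half of the true edges. It is consistent when all internal branches are at least $\log 2$ coalescent units long, while a branch of any shorter length can be the only one that the first cut contradicts. The difference score of wQFM is also inconsistent.

In contrast, maximizing the ratio of satisfied to violated quartet weight is consistent for every species tree, and polynomially many genes suffice. In a natural family of normalizations for the size of a cut, this ratio is the weakest one that is consistent.

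## 2 Introduction

Many species tree methods work in two stages. They first assess each set of three or four species, and then assemble the assessments into one tree. Richards and Kubatko [11] argue that the second stage should receive weights that reflect the strength of the evidence. Their methods, Lily-T and Lily-Q, pass posterior probabilities to Triplet MaxCut [14] and to weighted Quartet MaxCut [2]. Their consistency theorem concerns the first stage. This paper asks whether the assembly algorithm returns the right tree when its weights are correct but graded.

**Definition 1.** A *species tree* $S$ is an unrooted binary tree on a set $L$ of $n\ge4$ species, with positive internal edge lengths in coalescent units.

Every such tree arises from a rooted ultrametric tree by suppressing the root and ignoring pendant lengths.

**Definition 2.** A *cut* $A|B$ is a partition of $L$ into two sets of size at least two. It is *true* if it is the split of an edge of $S$, and *false* otherwise. It *conflicts* with an edge if both $A$ and $B$ meet both sides of that edge.

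Because $S$ is binary, every false cut conflicts with some edge.

Weighted quartets have been assembled in three main ways. The first maximizes the total weight displayed by the whole tree, as in ASTRAL [7], and is consistent. The second converts quartets to distances. For example, Rhodes [10] showed that counting the quartets of a tree that separate two leaves gives a tree metric, and derived consistent estimators from this.

The third is divide and conquer. Quartet MaxCut [15], its weighted version [2] and TREE-QMC [4, 5] seek a cut with a large ratio of "good" to "bad" edges. QFM [9] and wQFM [6] seek a large difference between satisfied and violated weight. The consistency of the global optimum does not carry over to these methods, because a cut is never undone. We know of no earlier proof or disproof of the consistency of either cut criterion with gene tree frequencies as weights.

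We show that both criteria fail. They therefore join greedy consensus [3] and concatenated maximum likelihood [13] as methods that incomplete lineage sorting can mislead. Unlike the failure of summary methods in [12], this one occurs with error-free gene trees.

We then show that a third criterion, the ratio of satisfied to violated weight, always succeeds. That ratio is not new: it appears as a goal or an alternative score in the quartet assembly literature [9, 15]. Our contribution is the proof that its maximizer is a true cut for all branch lengths and all $n$.

## 3 Method

Algorithm 1 describes the procedure shared by these methods. Only the score differs.

> **Algorithm 1: cut assembly**
>
> 1. If there are three taxa, return the star tree.
> 2. Find a cut $A|B$ of maximum score (section 3.2).
> 3. Recurse on $A$ together with an artificial taxon representing $B$, and on $B$ together with one representing $A$ (section 3.3).
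> 4. Join the two trees at their artificial taxa.

### 3.1 Data structure

The input gives a nonnegative weight $w(ab|cd)$ to each quartet topology, and the three weights on any four species sum to one. Unless stated otherwise, the weights are frequencies among $M$ independent gene trees, with one lineage per species.

Suppose that $S$ displays $ab|cd$ with an internal path of length $\ell$. Under the multispecies coalescent, a gene tree displays that topology with probability $1-\frac23e^{-\ell}$, and each alternative with probability $\frac13e^{-\ell}$ [1]. We call these probabilities the *limiting weights*. Define the *signal* $\psi=(3w-1)/2$. For the limiting weights,

$$
\psi(ab|cd)=1-e^{-\ell},\qquad \psi(ac|bd)=\psi(ad|bc)=-\tfrac12(1-e^{-\ell}). \tag{1}
$$

In calculations we also allow the lengths $0$ and $\infty$. Strict inequalities proved there persist for nearby positive finite lengths.

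### 3.2 Derivation of the cut scores

Write $m(x)=x(x-1)$, $t(x)=x(n-x)$ and $N(x)=m(x)m(n-x)$. For $X\subset L$, let

$$
W(X)=\sum \psi(xx'|yy'),
$$

where the sum is over ordered pairs $x\ne x'$ in $X$ and ordered pairs $y\ne y'$ outside $X$. It has $N(|X|)$ terms, and it is zero when $X$ is a singleton. Put

$$
R(X)=\frac{W(X)}{t(|X|)},\qquad J(X)=\frac{W(X)}{N(|X|)}.
$$

A quartet $ab|cd$ adds its weight to the *bad* edges $ab,cd$ and to the *good* edges $ac,ad,bc,bd$. A set of four species that a cut divides three to one contributes bad weight $1$ and good weight $2$ across the cut. A set divided as $xx'|yy'$ contributes bad weight $\frac43(1-\psi(xx'|yy'))$ out of a total of $4$. Summing gives

$$
\text{bad}=\frac t3\left[\binom{n-2}2-R\right],\qquad 
\text{good}=\frac t3\left[2\binom{n-2}2+R\right]. \tag{2}
$$

Thus **maximizing good/bad is the same as maximizing $R$.**

On a set divided two to two, the topology that agrees with the cut is *satisfied* and the other two are *violated*. The total weights are

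$$
\text{satisfied}=\frac N{12}(1+2J),\qquad \text{violated}=\frac N6(1-J). \tag{3}
$$

Thus **maximizing satisfied/violated is the same as maximizing $J$.** A ratio with denominator zero is read as $+\infty$.

### 3.3 Estimating the $n$-taxon species tree

The first cut is always a split of the output. Our negative results use only that cut, so they hold however artificial taxa are treated.

For the positive results we normalize the weights, following Han and Molloy [4]. Each artificial taxon carries a probability distribution on the species that it represents, and quartet weights are averaged over independent representatives. Any choice of distributions is allowed.

If all earlier cuts were true, every choice of representatives gives the same quartet topology and internal path length. The limiting weights of the subproblem then satisfy (1) for a smaller tree whose internal edges are edges of $S$. It therefore suffices to analyze a single cut.

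## 4 Implementation

By (2), $W=t\binom{n-2}2-3\,\text{bad}$. Hence $J$ can be read from the graph that MaxCut methods already construct.

Our theorems concern exact maximizers, whereas existing programs search heuristically. On our examples, such a program can avoid the error only by missing the optimum of its criterion.

The positive results need less than exact maximization. It is enough to maximize over a list that contains all true cuts. The splits of the gene trees form such a list with probability tending to one, which gives a consistent procedure whose running time is polynomial in $n$ and $M$.

## 5 Results

The proofs of Theorems 1–3 are in the appendix.

### 5.1 The ratio of good to bad edges

**Theorem 1.** Run Algorithm 1 with the score good/bad.

(a) For every $n\ge11$, there are a topology and a nonempty open set of branch lengths for which the probability of returning $S$ tends to zero as $M\to\infty$.

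(b) For every $\theta\in(0,1/2)$ and all sufficiently large $n$, there is a species tree for which the output omits at least $\lfloor\theta n\rfloor$ true edges with probability tending to one.

For an example, take the tree $(((a,a'),y),(b,b'),O)$, where $O$ is a clade of six species. Give both cherries long stems, give $O$ a stem of length $\log(4/3)$, and make the other internal edges short. In the limit the leading cuts score as follows.

| One side of the cut | Status | $W$ | $R$ | $J$ |
|---|---|---|---|---|
| $\{a,a'\}$ or $\{b,b'\}$ | true | 144 | 8 | **1** |
| $\{a,a',y\}$ | true | 150 | 6.25 | 0.446 |
| $O$ | true | 240 | 8 | 0.4 |
| $\{a,a',b,b'\}$ | false | 228 | **8.143** | 0.452 |

The next theorem determines how long a contradicted edge can be when it is the only one.

**Theorem 2.** Use the limiting weights.

(a) A false cut that maximizes good/bad conflicts with an edge shorter than $\log2$. Hence Algorithm 1 with this score is consistent when every internal edge has length at least $\log 2$.

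(b) For every $\ell\in(0,\log2)$, there is a species tree whose unique maximizing cut is false and conflicts with exactly one edge, of length $\ell$.

Length $\log2$ corresponds to a quartet probability of $2/3$. Part (a) includes infinite lengths, so it covers weights equal to one on the true topologies. By continuity, the assembly is consistent for any weights that converge to these values. In particular, the assembly step of Lily-Q is sound whenever its quartet posteriors concentrate on the truth. The failure in Theorem 1 comes from weights that remain graded in the limit.

### 5.2 The ratio of satisfied to violated weight

**Theorem 3.** Let $f$ be the shortest internal edge length of $S$.

(a) For the limiting weights, every false cut $A|B$ satisfies

$$
J(A)\le \max_X J(X)-\frac{1-e^{-f}}{n^3},
$$

where the maximum is over all cuts.

(b) Algorithm 1 with the score satisfied/violated is consistent for every species tree. It returns $S$ with probability at least $1-\delta$ if

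$$
M\ge 8n^6(1-e^{-f})^{-2}\log(n^4/\delta).
$$

(c) For every $\gamma\in(0,1)$, the score $W/N^{\gamma}$ is inconsistent for some species tree.

The score $J$ is the case $\gamma=1$, so part (c) shows that its normalization cannot be weakened within this family.

### 5.3 Other cut criteria

**Proposition 4.** The score satisfied minus violated is inconsistent on a tree with 22 species. With rooted triplet frequencies as weights, the Triplet MaxCut ratio is inconsistent on a rooted tree with four species.

*Proof.* Take four clades of sizes $6,6,5,5$. Let a central edge of length zero separate the first two from the last two, and let all other internal edges be infinite. A cut that pairs the clades has violated weight $\frac23\cdot6\cdot6\cdot5\cdot5=600$. The true central cut scores $\binom{12}2\binom{10}2-1200=1770$. Every other true cut scores at most $\binom62\binom{16}2=1800$. A false pairing scores $\binom{11}2^2-1200=1825$.

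Triplet MaxCut, described in [11, 14], must find the root split first. Each divided triple contributes total edge weight $2$ and bad weight $1-w$, where $w$ is the weight of the triplet that agrees with the division. The ratio therefore increases with the mean of these $w$.

On $(((a,b),c),d)$, let the edge above $(a,b)$ be infinite and the next edge be zero. The triplets $ab|c$ and $ab|d$ have probability one, and all triplets on $acd$ and $bcd$ have probability $1/3$. The mean is $2/3$ for $ab|cd$, but only $5/9$ for the root split $abc|d$.

Both examples persist under small changes of the lengths, and the weights converge by the law of large numbers. ∎

## 6 Conclusions and further work

Correct weights do not guarantee a correct assembly. The ratios good/bad and satisfied/violated depend on the same sum $W$ and differ only in how they adjust for the size of a cut. That adjustment decides consistency. The first ratio is safe when branches are long or when the weights concentrate. The second is safe for all branch lengths.

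Several questions remain. We have not shown that eleven is the smallest number of taxa for which good/bad fails. We have not optimized the exponent in Theorem 3(b), and we report no simulations. The score $J$ may prefer unbalanced cuts, so its speed and accuracy on estimated or incomplete gene trees need to be tested.

## 7 Appendix

### 7.1 Calculation of signals near a conflicting edge

Let $A|B$ be a false cut, with $p=|A|$ and $q=|B|$. Among all sides of edges that conflict with it, choose a smallest side $C$. Let its edge have length $\ell$ and endpoints $o,o'$, with $o$ on the side of $C$.

By minimality, each of the two subtrees at $o$ that make up $C$ lies entirely in $A$ or entirely in $B$. Put

$$
P_1=A\setminus C,\quad P_2=A\cap C,\quad P_3=B\setminus C,\quad P_4=B\cap C.
$$

All four sets are nonempty, and $P_2,P_4$ are those two subtrees. The sets $P_1,P_3$ may be interleaved in any way. Write

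$$
n_i=|P_i|,\quad m_i=m(n_i),\quad W_i=W(P_i),\quad k=n_2+n_4,\quad r=n_1+n_3.
$$

Then $k\le r$. Exchanging $A$ and $B$ exchanges $1\leftrightarrow3$, $2\leftrightarrow4$ and $p\leftrightarrow q$. We call the result of this exchange the *mirror* of a formula.

For distinct leaves, let $s(x,x')=1-e^{-d}$, where $d$ is the distance from $o$ to the path joining them. Let $s_i$ be its mean over pairs in $P_i$, and let $\sigma$ be its mean over $P_1\times P_3$. Then $\sigma\ge1-e^{-\ell}$. Define $s_3'$ as $s_3$, but with distances measured from $o'$. Empty means are zero.

Write $x\oplus y=x+y-xy$. Equation (1) gives the following mean signals, where $11|23$ denotes two leaves of $P_1$ against one leaf from each of $P_2$ and $P_3$, and so on.

| Quartet type | Mean signal |
|---|---|
| $ii\mid jj$ with $\{i,j\}\ne\{1,3\}$ | $s_i\oplus s_j$ |
| $22\mid14$ and $22\mid34$ | $s_2$ |
| $22\mid13$ | $s_2\oplus\sigma$ |
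| $11\mid24$ | $s_1$ |
| $12\mid34$ | $-\sigma/2$ |
| $11\mid23$ and $11\mid34$ | $a_1$ |
| $11\mid33$ | $c$ |

The last two rows define $a_1$ and $c$. The two types in the row for $a_1$ agree because the signal of a quartet with one leaf in $C$ does not depend on that leaf. The mirror of the table also holds, and it defines $a_3$.

**Lemma 5.** We have $-\sigma\le a_1\le s_1$ and $a_3\le s_3'\le s_3$. Moreover,

$$
c\le s_3+\min(s_1,\ a_1+\sigma).
$$

*Proof.* We use independent edge percolation, as in the random cluster model [8]. Keep each internal edge of length $u$ with probability $1-e^{-u}$, and contract the others. Give a quartet the value $\Psi=1$, $-\frac12$ or $0$ according as the resulting tree displays it, displays an alternative, or leaves it unresolved. Then $\mathbb E\Psi=\psi$.

Write $x\sim x'$ if a kept edge separates both leaves from $o$. This event has probability $s(x,x')$. Take $x,x'\in P_1$, $y,y'\in P_3$ and $z\in C$.

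If $xx'|yz$ is displayed, a kept edge beyond $o'$ separates $x,x'$ from $o$. This and its mirror prove the upper bounds on $a_1$ and $a_3$. If an alternative is displayed, then $x\sim y$ or $x'\sim y$. Therefore

$$
V_y=\Psi(xx'|yz)+\tfrac12(\mathbf 1_{x\sim y}+\mathbf 1_{x'\sim y})\ge0.
$$

Averaging gives $a_1+\sigma\ge0$.

If $xx'|yy'$ is displayed and $y\not\sim y'$, a kept edge separates $x,x'$ from $y,y',z$ and $o$. In that case $x\sim x'$ and $V_y,V_{y'}\ge1$. So in every case

$$
\Psi(xx'|yy')\le \mathbf 1_{y\sim y'}+\min\{\mathbf 1_{x\sim x'},\ \tfrac12(V_y+V_{y'})\}.
$$

Averaging proves the bound on $c$. ∎

Put $Z_i=m_is_i$, $\bar Z_i=m_i-Z_i$ and $Z=Z_1+Z_3+2n_1n_3\sigma$. For $i=2,4$, put $\xi_i=(n_i-1)s_i$ and $\eta_i=n_i-1-\xi_i$. Counting the quartet types gives

$$
\begin{aligned}
W(A)={}&m_1[m_3c+2n_3n_4a_1+m_4(s_1\oplus s_4)]
+m_2[m(q)s_2+(1-s_2)(Z_3+Z_4)]\\
&+2n_1n_2[m_3a_3+Z_4-n_3n_4\sigma],\\
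W_1={}&m_1[m_3c+2n_3ka_1+m_2(s_1\oplus s_2)+m_4(s_1\oplus s_4)+2n_2n_4s_1],\\
W_2={}&n_2[\xi_2\,m(n-n_2)+\eta_2(Z+Z_4)].
\end{aligned}\tag{4}
$$

The mirrors give $W_3$ and $W_4$.

**Lemma 6.** Suppose that $A|B$ maximizes $R$ and that $R(A)>0$. With $\vartheta=(\xi_2-\xi_4)/k$,

$$
\vartheta(\bar Z_3-\bar Z_1)+(2n_3+n_4-1)\xi_2+(2n_1+n_2-1)\xi_4-\xi_2\xi_4-Z\ \ge\ R(A). \tag{5}
$$

Consequently, a maximizing cut never separates the two leaves of a cherry.

*Proof.* We have $W_i\le R(A)t(n_i)$, even if $P_i$ is a singleton. Hence

$$
\frac{W(A)-W_1}{n_2}+\frac{W(A)-W_3}{n_4}\ \ge\ R(A)[(q-n_1)+(p-n_3)]=kR(A).
$$

By (4), the first fraction equals

$$
2(n_1m_3a_3-n_3m_1a_1)+\xi_2(m(q)-m_1)+\eta_2(Z_3-Z_1+Z_4)+2n_1Z_4-2n_4(Z_1+n_1n_3\sigma).
$$

The second fraction is its mirror. In the sum, $a_1$ and $a_3$ cancel, and what remains is $k$ times the left side of (5).

If the cut separates a cherry, take that cherry as $C$. Then $\xi_2=\xi_4=0$, and (5) reads $-Z\ge R(A)>0$, which is impossible. ∎

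### 7.2 Proof of Theorem 1

Attach to a central vertex two cherries with infinite stems, a set $Y$ of $j$ single leaves, and a star $O$ of $v=n-j-4$ leaves. Choose the length $u$ of the stem of $O$ so that $\zeta=m(v)(1-e^{-u})$ takes a prescribed value in $(0,m(v))$.

Resolve all polytomies with edges of length zero. The scores do not depend on the resolution, so any two leaves at one vertex can be treated as a cherry. By Lemma 6, each side of a maximizing cut is a union of these four groups.

For such a union $X$, let $\zeta_X$ be the sum of $s(x,x')$ over its ordered pairs, with distances measured from the central vertex. Each cherry contributes $2$, $Y$ contributes $0$, and $O$ contributes $\zeta$. Every quartet across the cut has signal $s(x,x')\oplus s(y,y')$, so

$$
W(X)=m(n-|X|)\,\zeta_X+m(|X|)\,\zeta_{L\setminus X}-\zeta_X\zeta_{L\setminus X}.
$$

The candidates are therefore as follows.

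| $X$ | $R(X)$ |
|---|---|
| both cherries | $n-5+2\zeta/(n-4)$ |
| one cherry | $n-3$ |
| $O$ | $[4m(v)+(m(j+4)-4)\zeta]\,/\,[v(j+4)]$ |
| one cherry and $Y$ | $[2m(v+2)+(m(j+2)-2)(\zeta+2)]\,/\,[(v+2)(j+2)]$ |
| $Y$, if $j\ge2$ | $(j-1)(\zeta+4)/(v+4)$ |

At $\zeta=n-4$ the first two rows are equal. We claim that the other rows are then strictly smaller in both of the following cases.

* If $j=1$, the required inequalities reduce to $n^2-12n+19>0$ and $n^2-8n+11>0$. Both hold for $n\ge11$.
* If $j=\lfloor\theta n\rfloor$, the last three rows are $n\theta/(1-\theta)+O(1)$. This is less than $n-3$ for large $n$.

In both cases $n-4<m(v)$. Taking $\zeta$ slightly above $n-4$ makes the union of the two cherries the unique maximizer.

Resolve the central vertex as a path with a cherry at each end, and attach $O$ and the leaves of $Y$ along it. The maximizing cut conflicts with all $j$ edges between these attachment points.

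The maximizer is unchanged on an open set of nearby positive finite lengths. By the law of large numbers, it is the first cut with probability tending to one. The output then omits those $j$ edges. ∎

### 7.3 Proof of Theorem 2(a)

Suppose that a false cut $A|B$ maximizes $R$, and that $\ell\ge\log2$ in section 7.1. By symmetry, assume $\xi_2\ge\xi_4$, so that $0\le\vartheta<1$. Put $\xi'=(n_3-1)s_3'$.

Every pair outside $C$ has $s(x,x')\ge\frac12$, and $\bar Z_3\le(m_3-n_3\xi')/2$. Since $\xi_2+\xi_4\le k-2$ and $k\le r$, we also have

$$
2\xi_4\le(1-\vartheta)k-2<(1-\vartheta)(r-1). \tag{6}
$$

In particular $Z\ge m(r)/2\ge r\xi_4$. Equation (4) now gives

$$
R(A)\ge R(P_2)\ge(r+n_4-1)\xi_2+\eta_2\xi_4.
$$

Substitute this into (5), and use $Z\ge Z_3+n_1n_3+m_1/2$. The result is

$$
\begin{aligned}
(n_3-n_1)\xi_2+2n_1\xi_4&\ge Z-\vartheta\bar Z_3\\
&\ge n_1n_3+\tfrac12m_1+\max\{\tfrac12(1-\vartheta)m_3,\ n_3\xi'\}.
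\end{aligned}\tag{7}
$$

We reach a contradiction in each of four cases.

*Case 1: $n_1\ge n_3$.* The left side of (7) is at most $r\xi_4$, and the right side is at least $(1-\vartheta)m(r)/2$. This contradicts (6).

*Case 2: $\xi'\ge\xi_2$.* The left side is at most $r\xi'<n_1n_3+n_3\xi'$, contradicting (7).

*Case 3: $n_1<n_3$ and $\xi_2\le n_1-1$.* Write $\xi_4=g\xi_2$ with $g\in[0,1]$, so that $1-\vartheta\ge g$. The left side of (7) is

$$
(1-g)n_3\xi_2+gr\xi_2<(1-g)n_1n_3+\tfrac12g\,m(r).
$$

The last expression is at most the right side of (7).

*Case 4: $n_1<n_3$, $\xi_2>n_1-1$ and $\xi_2>\xi'$.* We show that $R(P_2)>R(A)$. Put

$$
Q=m(q)-Z_3-Z_4,\qquad h=q-1-\frac{n_3\xi'+n_4\xi_4}{q}.
$$

Then $0\le Q\le qh$ and $h>q-1-\xi_2$.

The difference $N-W$ is a sum of nonnegative terms $1-\psi$. For $A$, discard the terms with two leaves in $P_1$. Using (4), $a_3\le s_3'$, $\sigma\ge\frac12$ and $\bar Z_1\le m_1/2$, we get

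$$
\begin{aligned}
N(p)-W(A)&\ge n_2\eta_2Q+2n_1n_2qh+n_1n_2n_3n_4,\\
N(n_2)-W_2&\le n_2\eta_2[Q+n_1(q+n_1+n_4)].
\end{aligned}
$$

Now $N/t=t-n+1$ and $t(p)-t(n_2)=n_1(q-n_2)$. Hence

$$
\begin{aligned}
\frac{R(A)-R(P_2)}{n_1}\le{}&(q-1-\xi_2)
+\left[\frac{\eta_2Q(q-n_2)}{pq(q+n_1)}-\frac{2n_2h}{p}\right]\\
&+n_4\left[\frac{\eta_2}{q+n_1}-\frac{n_2n_3}{pq}\right].
\end{aligned}
$$

In this case $\eta_2<n_2-n_1$. The first bracket is therefore at most $(\eta_2-2n_2)h/p\le-h$. The second bracket is negative, because $k\le r$ and $n_1\le q$ give

$$
\eta_2p<n_2^2\le n_2(n_3+n_1-n_4)\le n_2n_3(q+n_1)/q.
$$

Thus $R(A)<R(P_2)$, a contradiction.

So when all internal edges have length at least $\log2$, every false cut scores strictly below the maximum. There are finitely many cuts, and consistency follows from section 3.3 and the law of large numbers. ∎

### 7.4 Proof of Theorem 3(a) and (b)

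Let $A|B$ be any false cut, with the notation of section 7.1. The idea is to compare $A$ with its parts $P_1,P_2$, and $B$ with its parts $P_3,P_4$. A suitable combination of the two comparisons shows that $J(A)$ cannot be maximal.

Define $\beta_A=(W(A)-W_1-W_2)/(2n_1n_2)$, and let $\beta_B$ be its mirror. By (4),

$$
\begin{aligned}
\beta_A={}&m_3a_3+m_4s_4-n_3n_4\sigma-(n_1-1)(n_3a_1+n_4s_1)\\
&-(n_2-1)[qs_2+n_3(1-s_2)\sigma]-(n_1-1)(n_2-1)(s_1\oplus s_2).
\end{aligned}\tag{8}
$$

Let $b=\min(n_1,n_2)$ and $b'=\min(n_3,n_4)$. Put

$$
\mu_A=\frac1{q+b-1},\qquad \mu_B=\frac1{p+b'-1},
$$

$$
\begin{aligned}
\kappa&=n-2-\mu_Am(q)-\mu_Bm(p)\\
&=\mu_A(q-1)(b-1)+\mu_B(p-1)(b'-1).
\end{aligned}
$$

Thus $0\le\kappa\le n$.

**Lemma 7.** $\ \mu_A\beta_A+\mu_B\beta_B+\kappa J(A)\le-\sigma/n$.

*Proof.* By symmetry, assume $\chi=\mu_An_3-\mu_Bn_1\ge0$. Put $\tilde s_1=\min(s_1,a_1+\sigma)$ and $\Delta=s_1-\tilde s_1\ge0$. Lemma 5 gives $\tilde s_1\in[0,1]$. Define

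$$
\alpha_A=\frac{m_1\tilde s_1+m_2s_2}{m(p)},\qquad 
\alpha_B=\frac{m_3s_3+m_4s_4}{m(q)}.
$$

*Step 1: a bound on $J(A)$.* In (4), use $a_1\le\tilde s_1$, $a_3\le s_3$, $c\le\tilde s_1+s_3$ and $x\oplus y\le x+y$. This gives

$$
J(A)\le\alpha_A+\alpha_B+\Delta\,\frac{m_1m_4}{N(p)}. \tag{9}
$$

*Step 2: removing $a_1$ and $a_3$.* Their contribution to $\mu_A\beta_A+\mu_B\beta_B$ is $\chi[(n_3-1)a_3-(n_1-1)a_1]$. Bound it using $a_3\le s_3$ and $a_1\ge\tilde s_1-\sigma$. Drop the nonpositive terms that contain $(1-s_2)\sigma$ and $(1-s_4)\sigma$, and use $s_1\oplus s_2\ge\tilde s_1\oplus s_2$. We obtain

$$
\begin{aligned}
\mu_A\beta_A+\mu_B\beta_B\le{}&\mu_A[m(q)\alpha_B-H_A]+\mu_B[m(p)\alpha_A-H_B]\\
&-\Delta\,\mu_An_4(n_1-1)-\sigma D,
\end{aligned}\tag{10}
$$

where

$$
\begin{aligned}
H_A&=q(n_1-1)\tilde s_1+q(n_2-1)s_2+(n_1-1)(n_2-1)(\tilde s_1\oplus s_2),\\
H_B&=p(n_3-1)s_3+p(n_4-1)s_4+(n_3-1)(n_4-1)(s_3\oplus s_4),\\
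D&=\mu_An_3n_4+\mu_Bn_1n_2-\chi(n_1-1).
\end{aligned}
$$

Since $\mu_An_3\le1$, we have $\chi\le1-\mu_Bn_1=\mu_B(n_2+b'-1)\le\mu_B(k-1)$. Together with $\mu_An_3\ge\mu_Bn_1$, this gives

$$
D\ge\mu_Bn_1k-\mu_Bn_1(k-1)\ge1/n.
$$

*Step 3: bounding $H_A$ and $H_B$.* Put

$$
T=(n-2)(q+b-1)-m(q)=(p-1)(q+b-1)+(q-1)(b-1).
$$

We claim that $H_A\ge T\alpha_A$. Both sides are affine in each of $\tilde s_1$ and $s_2$, so it suffices to check the corners of the unit square. Let $a=p-b=\max(n_1,n_2)$.

* At $(0,0)$ both sides vanish.
* At $(1,0)$ we have $H_A=(n_1-1)(q+n_2-1)$ and $\alpha_A=m_1/m(p)$. The claim follows from
$$
\frac{m(p)(q+n_2-1)}{n_1}\ge\frac{m(p)(q+b-1)}a\ge(p-1+b)(q+b-1)\ge T.
$$
The corner $(0,1)$ is the same with $n_1$ and $n_2$ exchanged.
* At $(1,1)$ we have $1-\alpha_A=2ab/m(p)$, and
$$
T-H_A=q+(b-1)(q+b-1)\le b(q+b-1)\le T\,\frac{2ab}{m(p)}.
$$

This proves the claim, and the same argument applies to $H_B$. The first line of the right side of (10) is therefore at most

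$$
[\mu_Am(q)+\mu_Bm(p)-(n-2)](\alpha_A+\alpha_B)=-\kappa(\alpha_A+\alpha_B).
$$

*Step 4: the terms in $\Delta$.* Since $(b-1)(b'-1)\le pq$, we have $\mu_B(b'-1)(q+b-1)\le q$. Hence

$$
\kappa/\mu_A\le qn_2+q(p-1)\le q\,m(p)/n_1.
$$

As $n_4\le q$, it follows that $\kappa m_1m_4/N(p)\le\mu_An_4(n_1-1)$.

Now add $\kappa$ times (9) to (10). The terms in $\alpha_A+\alpha_B$ cancel, the coefficient of $\Delta$ is nonpositive, and $-\sigma D\le-\sigma/n$. ∎

*Proof of part (a).* Let $\lambda=\max_XJ(X)$, which is positive. Then $W_i\le\lambda N(n_i)$ for all $i$, including singletons. Direct expansion gives

$$
\begin{aligned}
\frac{N(p)-N(n_1)-N(n_2)}{2n_1n_2}&=m(q)-q(p-2)-(n_1-1)(n_2-1)\\
&\ge m(q)-\frac{p-1}{\mu_A}.
\end{aligned}
$$

Also $\mu_AN(p)/(2n_1n_2)\le pq/2$, because $\mu_A\le1/q$ and $n_1n_2\ge p-1$. Writing $W(A)=\lambda N(p)-(\lambda-J(A))N(p)$, we get

$$
\mu_A\beta_A\ge\lambda[\mu_Am(q)-(p-1)]-\tfrac12pq\,(\lambda-J(A)).
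$$

Add the mirror inequality to obtain

$$
\mu_A\beta_A+\mu_B\beta_B\ge-\kappa\lambda-pq\,(\lambda-J(A)).
$$

Lemma 7 now yields $(\kappa+pq)(\lambda-J(A))\ge\sigma/n$. Since $\kappa+pq\le n^2$ and $\sigma\ge1-e^{-f}$, part (a) follows.

*Proof of part (b).* Put $\varepsilon=(1-e^{-f})/(4n^3)$. By Hoeffding's inequality, all weights are within $\varepsilon$ of their limits, except with probability at most $6\binom n4e^{-2M\varepsilon^2}\le\delta$.

On this event, every value of $J$ in every subproblem is within $3\varepsilon/2$ of its limit. The gap in part (a) is at least $4\varepsilon$. By section 3.3 and induction, every chosen cut is true. ∎

### 7.5 Proof of Theorems 2(b) and 3(c)

Consider the tree $((P,y),P',O)$. Here $P$ and $P'$ are stars of $K$ leaves with infinite stems, $y$ is a single leaf, and $O$ is a star containing the remaining leaves. Let the edge above $P\cup\{y\}$ have length $-\log(1-s)$, and let the stem of $O$ have length $-\log(1-\tau)$. Put $U=L\setminus O$.

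For $X\subseteq U$ and fixed $K$, we have $W(X)=n^2\zeta(X)+O(n)$. Here $\zeta(X)$ is the sum of $s(x,x')$ over ordered pairs in $X$, with distances measured from the center of $O$. Explicitly,

$$
\begin{aligned}
\zeta(P)=\zeta(P')&=m(K), & \zeta(P\cup P')&=2m(K)+2K^2\tau,\\
\zeta(P\cup\{y\})&=m(K)+2K(s\oplus\tau), & \zeta(P'\cup\{y\})&=m(K)+2K\tau,
\end{aligned}
$$

$$
\zeta(U)=\zeta(P\cup P')+2K\bigl(\tau+(s\oplus\tau)\bigr).
$$

*Theorem 2(b).* Take $s=1-e^{-\ell}<\frac12$. Choose $\tau>0$ small and $K$ large so that $2K(\tau+(s\oplus\tau))<K-1$. By Lemma 6, a maximizing cut has one of the six listed sets as a side.

As $n\to\infty$, $R(X)/n\to\zeta(X)/|X|$. This limit is $K-1$ for $P$ and $P'$, and $K-1+K\tau$ for $P\cup P'$. Adding $y$ to any of these sets raises $\zeta$ by less than $K-1$, and so lowers the limit. Hence $P\cup P'$ is the unique maximizer for large $n$. It conflicts only with the edge above $P\cup\{y\}$.

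*Theorem 3(c).* Take $s=0$, and choose $\tau\in(0,1)$ with

$$
\tfrac12\,4^{\gamma}<1+\tau<\frac2{2-\gamma}.
$$

This is possible because $4^{1-\gamma}>2-\gamma$ for $0<\gamma<1$. For $X\subseteq U$, the score divided by $n^{2-2\gamma}$ tends to $F(X)=\zeta(X)/m(|X|)^\gamma$. As $K\to\infty$,

$$
\frac{F(P\cup P')}{F(P)}\to\frac{2(1+\tau)}{4^\gamma}>1,\qquad 
\frac{F(P\cup\{y\})}{F(P)}\to1,
$$

$$
\frac{F(U)}{F(P\cup P')}=1+\frac1K\left(\frac{2\tau}{1+\tau}-\gamma\right)+O(K^{-2}).
$$

The coefficient of $1/K$ is negative by the choice of $\tau$.

The remaining true cuts have a side inside one of the three stars. If $X$ lies in $P$ or $P'$, then $F(X)=m(|X|)^{1-\gamma}\le F(P)$. If $X\subseteq O$ has size $x$, its score is $\zeta(U)\,m(x)^{1-\gamma}/m(n-x)^\gamma$. This increases with $x$, so it is at most the score of $O|U$. Thus, for large $K$ and then large $n$, the false cut with side $P\cup P'$ beats every true cut.

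In both constructions, replace the zero and infinite lengths by nearby positive finite ones. The strict inequalities persist, and the law of large numbers completes the proof. ∎
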